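# A Constant-Factor Linear Programming Bound for the Planar Close-Enough Traveling Salesman Problem with Non-Piercing Neighborhoods

Claude

*Autonomous unpublished manuscript*

We study lower bounds for the Close-Enough Traveling Salesman Problem (CETSP), in which a tour from a depot must enter each of a given collection of neighborhoods. We consider the analogue of the Held–Karp relaxation: a linear program that requires two units of capacity across every cut separating the depot from a neighborhood. We prove that its value is within an absolute constant factor of the optimal tour cost under two assumptions. Travel takes place on an undirected planar network with arbitrary nonnegative edge costs, and the neighborhoods are non-piercing, meaning that each is connected and stays connected when any one other is removed from it. This includes overlapping discs of arbitrary radii, pseudo-discs, and disjoint connected regions of any shape. The proof yields a randomized polynomial-time constant-factor approximation algorithm. For non-piercing discs or polygons, the algorithm applies on planar street networks, in the Euclidean plane, and among polygonal obstacles. The constant is large, and we do not attempt to optimize it.

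*Key words:* Close-Enough Traveling Salesman Problem; Integrality Gap; Group Steiner Tree; Planar Graphs; Approximation Algorithms.

---

## 1. Introduction

The Traveling Salesman Problem (TSP) asks for a shortest closed route through a given set of locations. Much of its theory and computation rests on one linear program (LP), the relaxation of Held and Karp (1970). Its value can be computed in polynomial time, and for metric distances an optimal tour costs at most 3/2 times that value (Wolsey, 1980).

In the Close-Enough TSP (CETSP), also called the TSP with neighborhoods, each location is replaced by a region that the route only has to enter. Remote meter reading is a standard example (Gulczynski et al., 2006; Shuttleworth et al., 2008). There the regions are heavily overlapping discs, and the vehicle is confined to streets whose travel costs need not reflect Euclidean distance.

Behdani and Smith (2014) identify lower bounds as a central difficulty of the CETSP. They obtain bounds from mixed-integer programs over a partition of the plane, and they propose a polyhedral study of these programs. Later work gives improved discretizations (Carrabs et al., 2017) and an exact branch-and-bound method (Coutinho et al., 2016). These methods have no polynomial bound on their running time. They leave open whether the natural LP for the CETSP has a guarantee like that of the Held–Karp relaxation.

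Approximation algorithms for the Euclidean problem go back to Arkin and Hassin (1994). Mata and Mitchell (1995) achieve a logarithmic factor for connected regions. Constant factors are known for disjoint connected regions (Mitchell, 2010) and for arbitrary discs (Dumitrescu and Tóth, 2017). Both results use Euclidean geometry, and Dumitrescu and Tóth ask whether a constant factor is possible for pseudo-discs.

On a network, the CETSP is equivalent within a factor of two to the group Steiner tree problem. For general groups, this problem has polylogarithmic approximations (Garg et al., 2000), and its cut relaxation has an unbounded integrality gap even on trees (Halperin et al., 2007). Bateni et al. (2016) give an approximation scheme for planar graphs when the groups correspond to distinct faces. Their setting does not cover overlapping regions with streets running through them.

We prove that the cut relaxation has a constant integrality gap for every non-piercing family of neighborhoods in every planar network, and that it can be rounded in expected polynomial time. To our knowledge, a constant gap has not been shown before, even for discs in the Euclidean plane. We also know of no earlier polynomial-time constant-factor approximation for overlapping discs, or for disjoint connected regions, on planar networks or among obstacles. The result answers the question of Dumitrescu and Tóth for polygonal pseudo-discs.

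An LP solution supplies a separate flow to each neighborhood, and the difficulty is to make these flows cooperate. We first buy a cheap subgraph that makes the rest of the solution narrow. We then decompose the rest, with constant loss, into weighted connected subgraphs that cover all neighborhoods at once. This is the main step. Finally, we sample from these subgraphs and show that the neighborhoods we miss have an LP solution of half the original cost. The last step builds on ideas of Varadarajan (2010) and Chan et al. (2012) for weighted geometric covering.

Section 2 gives definitions and known tools. Section 3 states the model and the main theorem, and develops two partitioning schemes. Section 4 constructs the decomposition, and Section 5 rounds it. Section 6 lists open questions.

## 2. Preliminaries

Section 2.1 defines the problem on a network, and Section 2.2 collects the earlier results that we use.

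### 2.1 Definitions and Notation

Let $G=(V,E)$ be an undirected planar multigraph with a depot $p_0$ and edge costs $c_e\in[0,\infty]$. Let $\mathcal R$ be a family of subsets of $V\setminus\{p_0\}$, called *neighborhoods*. A *tour* is a closed walk through $p_0$ that meets every neighborhood. We write $l^*$ for the minimum cost of a tour and assume that it is finite. Edges of infinite cost cannot be traveled and serve only to describe the neighborhoods.

**Definition 1.** The family $\mathcal R$ is *non-piercing* if every $R\in\mathcal R$ induces a connected subgraph of $G$, and for all $R,R'\in\mathcal R$ the set $R\setminus R'$ is empty or induces a connected subgraph. □

We write $\delta(U)$ for the set of edges with exactly one end in $U$. A *rooted subgraph* is a connected subgraph containing $p_0$. Contracting a rooted subgraph into $p_0$ preserves planarity, and the neighborhoods that it misses remain non-piercing.

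A *packing* is a finite collection of rooted subgraphs with positive weights. The *load* of an edge is the total weight of the members containing it. The *coverage* of a neighborhood is the total weight of the members meeting it. The cost of a packing is the weighted sum of the costs of its members.

### 2.2 Known Tools

We use four published results.

- **(T1)** There is a constant $\beta$ with the following property. Given a planar graph with positive edge lengths $\ell$ and a number $D>0$, one can sample in polynomial time a vertex partition whose parts induce connected subgraphs of diameter at most $D$. Each edge $e$ joins different parts with probability at most $\beta\ell_e/D$ (Abraham et al., 2010; Filtser, 2019).
- **(T2)** Every digraph has an independent set from which every vertex can be reached by a directed path of at most two arcs (Chvátal and Lovász, 1974).
- **(T3)** A graph is planar if it has a drawing in which every two edges without a common end cross an even number of times (Tutte, 1970).
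- **(T4)** A set system on $s\ge2$ elements that shatters no five elements has at most $s^4$ sets (Sauer, 1972).

The next two propositions are also essentially known, and we include their short proofs. The first follows from a standard greedy argument. For the second, see Keszegh (2020) and Raman and Ray (2020); the parity argument follows Buzaglo et al. (2013).

**Proposition 1.** Every loopless digraph has a random independent set $I$ such that each vertex, with probability at least $1/2$, lies in $I$ or is the head of an arc from $I$.

*Proof.* By LP duality, it suffices to cover half of the total weight for any positive vertex weights $y$. Since $\sum_v y_v\,[y(\mathrm{out}(v))-y(\mathrm{in}(v))]=0$, some vertex $v$ has out-neighbors at least as heavy as its in-neighbors. Put $v$ in $I$, delete $v$ and all its neighbors, and repeat. Each step covers at least half of the weight that it deletes. □

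**Proposition 2.** Let $\mathcal R$ be non-piercing, and let $O_1,\dots,O_s$ be vertex-disjoint connected subgraphs of $G$. Join $a$ and $b$ whenever some neighborhood meets $O_a$, $O_b$, and none of the others. The resulting graph is planar. In particular, the neighborhoods shatter no five of these subgraphs.

*Proof.* For each edge $ab$, choose such a neighborhood $R_{ab}$ and a path $\pi_{ab}$ inside it from $O_a$ to $O_b$. Draw the edge along $O_a$, $\pi_{ab}$, and $O_b$, perturbed into general position. Edges $ab$ and $cd$ without a common end can cross only where $\pi_{ab}$ crosses $\pi_{cd}$.

Close $\pi_{ab}$ by a path in $R_{ab}\setminus R_{cd}$, and close $\pi_{cd}$ by a path in $R_{cd}\setminus R_{ab}$. This creates no new crossings between the two curves. Two closed curves cross an even number of times, so (T3) applies. Five shattered subgraphs, considered on their own, would give $K_5$. □

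## 3. Lower Bounding Model

We state the model, the main theorem, and its geometric consequences in Section 3.1. The proof of the theorem begins in Section 3.2.

### 3.1 LP Formulation and Bounds

The model has one variable for each edge of finite cost:

$$z_{LP}=\text{Min}\ \sum_e c_ex_e \tag{1a}$$

$$\text{s.t.}\quad x(\delta(U))\ge2\quad\text{for all }U\subseteq V\setminus\{p_0\}\text{ containing some }R\in\mathcal R, \tag{1b}$$

$$x\ge0. \tag{1c}$$

Constraints (1b) are covering-tour connectivity inequalities (Gendreau et al., 1997), a version of which is inequality (28) of Behdani and Smith (2014). They say that $x$ supports a flow of value two from $p_0$ to each neighborhood separately. Hence (1) can be solved in polynomial time.

**Theorem 1.** There is an absolute constant $\alpha$ such that, whenever $G$ is planar and $\mathcal R$ is non-piercing,

$$z_{LP}\le l^*\le\alpha\,z_{LP}.$$

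A tour of cost at most $\alpha z_{LP}$ can be found in expected polynomial time.

For the geometric consequences, let $S_m$, $m\in M$, be closed discs or polygons that do not contain $p_0$. Call them *non-piercing* if every $S_m$ is connected and every $S_m\setminus S_{m'}$ is connected or empty. Discs always have this property. So do disjoint polygons and polygonal pseudo-discs, whose boundaries pairwise meet in at most two points, each a crossing.

**Corollary 1.** Consider a plane network of straight streets, each with its own nonnegative cost per unit length, together with non-piercing discs or polygons. Subdivide the streets where they meet the boundaries of the sets $S_m$, and let the vertices in each $S_m$ form a neighborhood. Then the conclusions of Theorem 1 hold.

*Proof.* Overlay the streets and the boundaries. Form the incidence graph of the vertices, edges, and faces of this overlay. It is planar and contains a subdivision of the street network. Give all its other edges infinite cost.

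Each $S_m$ and each $S_m\setminus S_{m'}$ is a union of vertices, open edges, and open faces of the overlay. If such a union is connected, then so is the corresponding induced subgraph. We thus obtain a non-piercing instance with the same values of $l^*$ and $z_{LP}$. □

Now suppose that the traveler moves freely in the Euclidean plane, possibly around open polygonal obstacles. As in the arc-based scheme of Behdani and Smith (2014), divide the unobstructed parts of the neighborhood boundaries into arcs of length at most $\varepsilon$. Let $P$ consist of the arc endpoints, the obstacle vertices, and $p_0$. Let $z_P$ be the value of (1) on the visibility graph of $P$, with neighborhoods $P\cap S_m$.

**Corollary 2.** For non-piercing discs or polygons, with or without polygonal obstacles, the optimal Euclidean tour length satisfies

$$z_P-2|M|\varepsilon\le l^*\le\alpha z_P.$$

With exact real arithmetic, a constant-factor approximate tour can be found in expected polynomial time.

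*Proof.* An optimal tour meets every neighborhood boundary. Detours of total length at most $2|M|\varepsilon$ make it visit a point of each $P\cap S_m$. Shortest paths between these points lie in the visibility graph, which proves the first inequality. For the second, regard the visibility segments as streets, with a junction at each crossing. The LP solution still supports the required flows, so Corollary 1 applies.

Let $D$ be the largest travel distance from $p_0$ to a neighborhood. Then $2D\le l^*\le2|M|D$, so only boundary points within distance $|M|D$ of $p_0$ matter. Taking $\varepsilon=D/|M|$ gives polynomially many points and $z_P\le2l^*$. □

**Remark 1.** Dumitrescu and Tóth (2017) have no depot. For polygons without obstacles, a standard argument removes it. If an optimal tour comes within $2l^*$ of a polygon vertex, using that vertex as the depot loses a factor of at most five. Otherwise, triangulate the polygons and take from each one a triangle met by the tour. These triangles have diameter greater than $2l^*$, and a smallest axis-parallel square meeting them all has side at most $l^*/2$. Its boundary is therefore a tour. Such a square is a basic solution of a three-variable LP whose constraints come from a polynomial list, so all candidates can be enumerated. □

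**Remark 2.** Connected neighborhoods alone do not suffice in Theorem 1. Join $2t$ vertices to $p_0$ by edges of unit cost and to another vertex $v$ by edges of infinite cost. Let $v$ together with any $t$ of them be a neighborhood. Then $z_{LP}\le4$, whereas $l^*=2t+2$. □

### 3.2 Partitioning Schemes

From now on, $G$ is planar and $\mathcal R$ is non-piercing. Call $x$ a *cover* if $2x$ is feasible to (1). Fix a cover $x$, where we may assume $x\le1$. Our goal is a rooted subgraph of cost $O(c\cdot x)$ that meets every neighborhood.

Set $\Delta=|E|$ and $n=K\Delta$, where $K$ is a large integer constant chosen in Section 5. The constants $C_0,C_1,C_2$ below, and those hidden in $O(\cdot)$ in this subsection and Section 4, do not depend on $K$.

Replace each edge $e$ by $\lfloor2nx_e\rfloor$ parallel copies, and let $N$ be the component containing $p_0$. Each cut in (1b) retains at least $2n-|E|\ge n$ copies. Hence $N$ has $n$ edge-disjoint paths from $p_0$ to each neighborhood, and $c(N)\le2n\,c\cdot x$. In this subsection, cuts and distances refer to $N$.

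**Proposition 3.** There is a rooted subgraph $T_0$ of $N$ with $c(T_0)=O(c(N)/\Delta)$ and an ordered partition of $V(N)\setminus V(T_0)$ into *blocks* such that:

1. each block has at most $3\Delta$ boundary edges;
2. at most $\Delta$ edges join any initial sequence of blocks to the remaining blocks.

*Proof.* Apply (T1) to the planar dual of $N$, with unit lengths and diameter $\Delta$. Let $B$ be the set of edges whose two faces lie in different parts. Its expected cost is at most $\beta c(N)/\Delta$. Let $T_0$ be the component of $(V(N),B)$ containing $p_0$.

Let $W$ be the vertex set of a component of $N-V(T_0)$. Both $W$ and its complement are connected, so $\delta(W)$ is a dual cycle $e_1,\dots,e_s$. None of these edges lies in $B$, so all faces on this cycle lie in one part. For $A\subseteq W$, define

$$\kappa_i(A)=|\delta(A)\mathbin{\triangle}\{e_1,\dots,e_i\}|.$$

Close the dual path $e_1,\dots,e_i$ by a path of at most $\Delta$ edges within that part. The edges used an odd number of times form a cut $\delta(U)$. No edge of $T_0$ is used, so we can take $U$ disjoint from $T_0$. Then $\kappa_i(U\cap W)\le\Delta$.

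The function $\kappa_i$ is submodular, and $\kappa_{i+1}-\kappa_i$ is nonincreasing under inclusion. Therefore

$$\kappa_i(A\cap A')+\kappa_{i+1}(A\cup A')\le\kappa_i(A)+\kappa_{i+1}(A').$$

It follows that these functions have nested minimizers $\emptyset=A_0\subseteq\dots\subseteq A_s=W$. Take the nonempty sets $A_i\setminus A_{i-1}$ as blocks. The boundary of such a block is $\delta(A_i)\mathbin{\triangle}\delta(A_{i-1})$, which has at most $2\Delta+1$ edges. At most $\kappa_i(A_i)\le\Delta$ edges join $A_i$ to $W\setminus A_i$. Concatenating these sequences over all components proves the claim. □

Contract $T_0$ into $p_0$ in both $G$ and $N$, delete loops, and discard the neighborhoods that meet $T_0$. We keep the same notation. Call a vertex set *light* if $N$ has at most $3\Delta$ edge-disjoint paths from $p_0$ to it.

The next partition uses cells whose diameters are bounded in proportion to their distances from the depot, as in the partitions of Lee and Naor (2005) and Mitchell (2010). Proposition 3 lets us make them light as well.

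**Proposition 4.** For any nonnegative edge costs $w$ on $N$, there is a partition of $V(N)\setminus\{p_0\}$ into light connected *cells* $Q$, and there are numbers $D_Q$, such that

$$\sum_Q|\delta(Q)|\,D_Q=O(w(N)). \tag{2}$$

Here $D_Q$ bounds both the $w$-diameter of $N[Q]$ and the $w$-distance from $p_0$ to $Q$.

*Proof.* If $w(N)=0$, use singletons. Otherwise, adding the average edge cost to every edge lets us assume $w>0$. Let $r(v)$ be the distance from $p_0$ to $v$. Choose $\theta$ uniformly in $[0,1)$, put $D_k=2^{k+\theta}$, and define rings $W_k=\{v:D_k/2\le r(v)<D_k\}$.

An edge $uv$ with $r(u)\le r(v)$ leaves a ring with probability at most

$$\min\{1,\log_2(r(v)/r(u))\}\le2w_{uv}/r(v).$$

It then contributes at most $4r(v)$ to $\sum_kD_k|\delta(W_k)|$. This sum therefore has expectation at most $8w(N)$.

Fix a ring $W_k$. Weight each block by the number of edges of $\delta(W_k)$ whose end in $W_k$ lies in that block. Break the sequence of blocks greedily into maximal runs, each consisting of one block or having weight at most $\Delta$. The intersection of $W_k$ with a run lies in a block or has at most $3\Delta$ boundary edges, so it is light.

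Two consecutive runs have total weight greater than $\Delta$. There are thus at most $2|\delta(W_k)|/\Delta$ breaks, each crossed by at most $\Delta$ edges. The resulting pieces of $W_k$ have total boundary size at most $5|\delta(W_k)|$.

Finally, apply (T1) within each piece with diameter $D_k$, and put $D_Q=D_k$ for the resulting cells. This adds at most $2\beta w(N)$ to the expectation of the left side of (2). □

For each cell $Q$, fix a shortest path $\tau_Q$ from $p_0$ to $Q$ that meets $Q$ only in its last vertex $\rho_Q$. We call $\tau_Q$ the *trunk* of $Q$.

## 4. Decomposition of the LP Solution

This section proves the following statement. Section 4.1 reduces it to a problem within one cell. Sections 4.2 and 4.3 develop the geometry and the routing within that cell, and Section 4.4 combines them.

**Proposition 5.** There is a constant $C_1$ such that, for all sufficiently large $K$, the multigraph $N$ has a packing with load at most $C_1$ on every edge and coverage at least $n$ for every neighborhood.

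### 4.1 Reduction to One Cell

For distinct neighborhoods, draw an arc from $R$ to $R'$ if at most $3\Delta$ edge-disjoint paths of $N$ go from $p_0$ to $R$ while avoiding $R'$. Let $\mathcal K$ be the independent set given by (T2).

At most $3\Delta$ edge-disjoint paths from $p_0$ can meet a light set $Q$. Since $n>3\Delta$, every neighborhood can be reached from $p_0$ without meeting $Q$. Independence gives more:

$$\text{for distinct }R,R'\in\mathcal K,\text{ some path from }p_0\text{ to }R\text{ avoids }Q\cup R'. \tag{3}$$

**Proposition 6.** Let $Q$ be a cell for the costs $w$, with trunk $\tau$ ending at $\rho$. Let $H$ be obtained from $N[Q]$ by adding parallel copies of edges, and let $\sigma$ be a positive integer. Let $\mathcal F$ consist of the members of $\mathcal K$ that meet $Q$ and avoid $\tau$. For $R\in\mathcal F$, let $\lambda(R)$ be the maximum number of edge-disjoint paths from $\rho$ to $R$ in $H$. Then some packing of cost $O(w(H)+\sigma w(\tau))$ gives every $R\in\mathcal F$ coverage at least

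$$d(R)=\min\{\sigma,\lambda(R)\}.$$

*Proof of Proposition 5, assuming Proposition 6.* Take any costs $w\ge0$ and the cells of Proposition 4. For each cell, put $\sigma=|\delta(Q)|$. Form $H$ from $N[Q]$ by adding, for each edge of $\delta(Q)$, a new copy of a shortest path within $Q$ from $\rho_Q$ to the end of that edge. Then $w(H)\le w(N[Q])+\sigma D_Q$. Take the packing of Proposition 6, together with $\tau_Q$ at weight $\sigma$. By (2), these packings have total cost $O(w(N))$.

Consider $n$ edge-disjoint paths from $p_0$ to $R\in\mathcal K$, and suppose that $n_Q$ of them end in $Q$. Their last entries into $Q$ use distinct edges, so $n_Q\le\sigma$. Their final segments and the added paths give $n_Q$ edge-disjoint walks from $\rho_Q$ to $R$ in $H$. Whether or not $R$ meets the trunk, the cell contributes coverage at least $n_Q$. Thus $R$ has total coverage at least $n$.

The family $\mathcal K$ does not depend on $w$. By LP duality, there is therefore a single packing that gives every member of $\mathcal K$ coverage at least $n$ and has all loads bounded by a constant $C_0$.

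Any other neighborhood $R'$ is reached from some $R\in\mathcal K$ by at most two arcs. Applying Menger's theorem to each arc gives at most $6\Delta$ edges that meet every path from $p_0$ to $R$ avoiding $R'$. Hence $R'$ has coverage at least $n-6C_0\Delta$. This is at least $n/2$ when $K\ge12C_0$, and doubling the weights finishes the proof. □

### 4.2 Levels and Fans

Fix the data of Proposition 6. Replacing each edge of $H$ by 256 copies and $\sigma$ by $256\sigma$ only rescales the claim. We may therefore assume $d(R)\ge2^8$ for all $R\in\mathcal F$.

The *class* of $R$ is the integer $j$ with $2^j\le d(R)<2^{j+1}$. We treat the five residues of $j$ modulo 5 separately and add the resulting packings. Accordingly, the indices $i,j,k$ in the rest of this section range over one residue class, between $8$ and $\log_2\sigma$.

Draw all graphs on the sphere, with parallel edges next to each other. Thicken each vertex into a small disc and each edge into a thin band. The *outer face* of a subgraph of $H$ is the face containing $p_0$.

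The *depth* of a face of $H$ is its distance from the outer face in the unweighted dual. *Level* $h$ consists of the edges between faces of depths $h$ and $h+1$. Let $h_j$ be a cheapest level in the range $2^{j-8}\le h<2^{j-7}$. Note that

$$h_j<2^j/128\qquad\text{and}\qquad\sum_{i<j}h_i\le h_j/3. \tag{4}$$

Consider the edges incident with a face of depth greater than $h_j$. Let $Y_j$ be the component containing $\rho$ of the spanning subgraph that they form; it may be the single vertex $\rho$. Then $Y_k\subseteq Y_j$ for $j<k$. Let $T_j$ be the boundary walk of the outer face of $Y_j$. It passes through $\rho$.

The face of $H$ on the outer side of an edge of $T_j$ has depth at most $h_j$. Otherwise its whole boundary would lie in $Y_j$, and it would be an inner face of $Y_j$. Thus $T_j$ uses only edges of level $h_j$, each once. Our choice of levels gives

$$\sum_j2^jw(T_j)\le256\,w(H). \tag{5}$$

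Let $\widehat Y_j$ be the closed topological disc formed by a very thin neighborhood of $Y_j$ together with its inner faces. Every $R\in\mathcal F$ is connected and can be reached from $p_0$ without meeting $Q$. Therefore $R$ contains a vertex on the outer face of $H$, and $R$ either meets $T_j$ or avoids $\widehat Y_j$.

A *port* of $Y_j$ is an edge end that lies at a vertex of $Y_j$ and belongs to an edge of $H$ outside $Y_j$. Both faces beside a port have depth at most $h_j$. The ports and the trunk cross the boundary of $\widehat Y_j$, and we order the ports clockwise starting from the trunk.

For each gap between consecutive ports, fix a shortest dual path from its face to the outer face, and call it a *$j$-ray*. A $j$-ray crosses at most $h_j$ edges, at most one from each level, and none from $Y_j$. The ray for the gap containing the trunk is empty.

Let $I$ be an interval of ports, and let $F$ be the set of edges crossed by its two bounding rays. Crossing the ports of $I$ and returning along these rays gives a closed curve that crosses no edge of $Y_j$. Normalize its winding numbers to be zero on $Y_j$. We obtain two facts.

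- **(F1)** Let $U$ be the set of vertices of $H$ with odd winding number. Consider a path that leaves $Y_j$, never returns, and avoids $F$. If it starts with a port of $I$, all its later vertices lie in $U$. Otherwise none does.
- **(F2)** Let $\varphi$ be a signed flow on the edges outside $Y_j$ that is conserved at all vertices outside $Y_j$. Its net outflow through any initial interval of ports is, in absolute value, at most the sum of $|\varphi_e|$ along one $j$-ray. This follows by adding the conservation equations with the winding numbers as coefficients.

A *fan* at $Y_j$ is a sequence of pairwise disjoint simple curves that start on the boundary of $\widehat Y_j$, in clockwise order from the trunk. They run through the discs and bands of $H$ and otherwise avoid $\widehat Y_j$ and the trunk. A curve *meets* a vertex set if it touches the disc of one of its vertices. It *leads to* $R$ if it ends at the first disc of $R$ that it touches.

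**Proposition 7.** Let $R,R'\in\mathcal F$ be distinct and avoid $Y_j$. Let $\gamma_1,\gamma_2,\gamma_3$ be a fan at $Y_j$ in which $\gamma_1$ and $\gamma_3$ lead to $R$.

(a) If $\gamma_1$ and $\gamma_3$ avoid $R'$, then $\gamma_2$ cannot reach $R'$ without first meeting $R\setminus R'$.

(b) If $\gamma_1$ and $\gamma_3$ meet $R'$ and $\gamma_2$ leads to $R$, then $\gamma_2$ meets $R'$.

Consequently, in any fan of curves leading to $R$, those that meet $R'$ form a prefix or a suffix.

*Proof.* Suppose that a statement fails. Put $(A,B)=(R\setminus R',R')$ in case (a), and $(A,B)=(R',R\setminus R')$ in case (b). The sets $A$ and $B$ are disjoint and connected. After truncation, $\gamma_1$ and $\gamma_3$ lead to $A$ and avoid $B$, while $\gamma_2$ leads to $B$ and avoids $A$.

Join the ends of $\gamma_1$ and $\gamma_3$ through the thickening of $G[A]$, and join their starting points by a chord of $\widehat Y_j$. The resulting Jordan curve separates $\gamma_2$ from the trunk. It avoids the thickening of $G[B]$, so it separates $B$ from $p_0$. Every path from $p_0$ to $B$ therefore meets $Q\cup A$. In either case this contradicts (3).

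For the last assertion, note that a binary sequence with no subsequence 010 or 101 is monotone. □

### 4.3 Routing Across Levels

Fix an ordered list of distinct vertices of $Q$. Let $\lambda_j(A)$ be the maximum number of edge-disjoint paths in $H$ from $Y_j$ to $A\setminus V(Y_j)$. For a listed vertex $v\notin V(Y_j)$ whose predecessors form the set $A$, define

$$\mu_j(v)=\lambda_j(A\cup\{v\})-\lambda_j(A).$$

Put $\mu_j(v)=0$ for unlisted vertices. Augmenting to the listed vertices in order gives an integral unit-capacity flow $g_j$ from $Y_j$ that delivers $\mu_j(v)$ units to each $v\notin V(Y_j)$ (cf. Megiddo, 1974). We claim that

$$\mu_k(v)\le\mu_j(v)\qquad\text{for }j<k\text{ and }v\notin V(Y_j). \tag{6}$$

Take the sink sides of minimum cuts for $\lambda_k(A)$ and $\lambda_j(A\cup\{v\})$. Their union is feasible for $\lambda_k(A\cup\{v\})$, and their intersection is feasible for $\lambda_j(A)$. Submodularity of cuts gives (6).

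Paying separately for every $g_j$ would be too expensive. The next proposition uses the walks $T_j$ to splice these flows together.

**Proposition 8.** There are collections $\Lambda_j$ of walks starting on $T_j$, with total cost $O(w(H))$ over all $j$, and collections $\Pi_j$ of walks starting on $T_j$, such that:

1. the walks of $\Pi_j$ are final segments of distinct walks in $\bigcup_{k\ge j}\Lambda_k$;
2. exactly $\mu_j(v)$ walks of $\Pi_j$ end at each $v\notin V(Y_j)$;
3. the walks of $\Pi_j$ use the edges of any one $j$-ray at most $2h_j$ times in total.

*Proof.* We construct $\Pi_j$ for increasing $j$ and maintain the following invariant. The collection $\Pi_j$ uses no edge of $Y_j$. It uses every other edge at most once, except that an edge of $T_i$ with $i<j$ may be used $3h_i$ additional times. By (4), this implies property 3. For the smallest index, take a path decomposition of $g_j$.

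Let $k$ be the index following $j$. By (6), we can select $\Pi'\subseteq\Pi_j$ with $\mu_k(v)$ walks ending at each $v\notin V(Y_j)$. Regard $\Pi'$ as a flow, and let $\varphi=g_k-\Pi'$ on the edges outside $Y_j$. This flow is conserved outside $Y_j$. By (F2), its net outflow through any initial interval of ports has absolute value at most $h_j+2h_j$. Its net outflow through all ports is zero.

Traverse $T_j$ clockwise from the trunk, and put on each edge the net outflow of $\varphi$ through the ports passed so far. This defines an integral flow $\psi$ on $T_j$ with $|\psi_e|\le3h_j$. At every vertex, $\psi$ and $\varphi$ have the same net outflow. Therefore

$$g_k|_{E(Y_j)}+\psi+\Pi'$$

has the same net outflows as $g_k$.

It follows that $g_k|_{E(Y_j)}+\psi$ contains paths from $Y_k$ that supply each $v\in V(Y_j)\setminus V(Y_k)$ with $\mu_k(v)$ units, plus one unit for every walk of $\Pi'$ starting at $v$. Start each such path at its last vertex in $Y_k$, and append the walks of $\Pi'$ to the paths that supply them. Walks of $\Pi'$ that already start in $Y_k$ need no extension. The result is $\Pi_k$. Its walks start at ports of $Y_k$, and hence on $T_k$. The new paths lie in $Y_j$, which $\Pi_j$ did not use, so the invariant holds.

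Put $\Lambda_j=\Pi_j\setminus\Pi'$, and put $\Lambda_j=\Pi_j$ for the largest index. Each path that we constructed belongs to exactly one of these walks. Their total cost is thus at most $w(H)+3\sum_jh_jw(T_j)$, which is $O(w(H))$ by (5). □

### 4.4 Covering the Neighborhoods

Let $\mathcal F_j$ consist of the members of $\mathcal F$ of class $j$ that avoid $Y_j$. For $R\in\mathcal F_j$, put $q=2^j$. Take $q$ edge-disjoint paths from $\rho$ that stop on first reaching $R$ and whose directed union is acyclic. At each intermediate vertex, rematch the entering and leaving edges without crossings. Keep the part of each path after its last visit to $Y_j$.

This gives a fan $P_1,\dots,P_q$ of edge-disjoint paths leading to $R$. Any $Z\in\mathcal F$ meets at most $\lambda(Z)$ of them. Define a digraph on $\mathcal F_j$ by drawing an arc from $R$ to every other member that meets $P_{q/2}$.

For each $j$, let $\mathcal I_j$ be an independent set of this digraph. Order the members of $\bigcup_j\mathcal I_j$ by increasing class. Within a class, order them by their first appearance on the clockwise walk from the trunk around the outer face of $H$, breaking ties arbitrarily. List the vertices in $Q$ of the first neighborhood, then the new vertices of the second, and so on. Apply Proposition 8 to this list.

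**Proposition 9.** Let $R\in\mathcal I_j$ have the fan $P_1,\dots,P_q$. At least $q/8$ walks of $\Pi_j$ meet both $R$ and every $R'\in\mathcal F_j$ that meets all $P_s$ with $s>q/2$.

*Proof.* Let $Z$ precede $R$ in the order. Then $Z$ avoids $Y_j$. We first show that

$$Z\text{ avoids }P_s\qquad\text{for }q/2<s\le15q/16. \tag{7}$$

If $Z$ has a smaller class, then $\lambda(Z)=d(Z)<q/16$. The paths that it meets form a prefix or a suffix by Proposition 7, which gives (7).

Suppose that $Z$ has class $j$. By independence, it avoids $P_{q/2}$. Let $P_0$ start on $\widehat Y_j$ just after the trunk and follow the outer boundary of the thickening of $H$ clockwise until it reaches $R$. Then $P_0,P_1,\dots,P_q$ is a fan leading to $R$. Since $Z$ precedes $R$, it meets $P_0$. Proposition 7 again gives (7).

Let $I$ be the interval of ports from that of $P_{10q/16+1}$ to that of $P_{13q/16}$. Define $F$ and $U$ as in (F1). Since $|F|\le2h_j<q/8$, there are indices

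$$q/2<a\le10q/16\qquad\text{and}\qquad13q/16<b\le15q/16$$

for which $P_a$ and $P_b$ avoid $F$. By (F1), they avoid $U$.

Let $A$ be the set of vertices of $Q$ that lie in $R$ or in a predecessor of $R$. It is an initial segment of the list, so $\mu_j(A)=\lambda_j(A)$. Take a maximum collection of edge-disjoint paths from $Y_j$ to $A\setminus U$, none of which returns to $Y_j$. All but $2h_j$ of them avoid $F$, and these avoid $U$. At least $3q/16-2h_j$ paths of the fan start in $I$ and avoid $F$, and these stay in $U$. The two collections are edge-disjoint, so

$$\mu_j(A\cap U)\ge\lambda_j(A)-\lambda_j(A\setminus U)\ge3q/16-4h_j.$$

At most $4h_j$ walks of $\Pi_j$ use $F$. By (4), at least $3q/16-8h_j\ge q/8$ walks therefore end in $A\cap U$ and avoid $F$.

Take one of these walks after its last visit to $Y_j$, shorten it to a path $\pi$, and stop at its first vertex in $A$. By (F1), $\pi$ starts in $I$ and stays in $U$. Hence $P_a,\pi,P_b$ is a fan. By (7) and Proposition 7(a), $\pi$ cannot end in a predecessor of $R$, so it leads to $R$. By Proposition 7(b), it meets every $R'\in\mathcal F_j$ that meets $P_a$ and $P_b$. □

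*Proof of Proposition 6.* Carry out the construction a second time, with the same fans and independent sets but with the orientation reversed. In the mirrored proof, a predecessor of class $j$ meets a suffix that excludes $P_{q/2}$. We obtain Proposition 9 with "$s\le q/2$" in place of "$s>q/2$."

If $R'$ meets $P_{q/2}$, then by Proposition 7 it meets all paths in one of these two halves. Thus every member of $\mathcal I_j$, and every head of an arc from $\mathcal I_j$, meets at least $2^j/8$ walks of $\bigcup_{k\ge j}\Lambda_k$ in one of the two constructions.

For each construction and each $k$, form a random rooted subgraph from $\tau$, $T_k$, and a sample of $\Lambda_k$. Include the walks pairwise independently, each with probability $2^{-k}$. Give this distribution total weight $2^k$. By (5) and Proposition 8, the resulting packing costs $O(w(H)+\sigma w(\tau))$.

Suppose that a neighborhood meets $u_k$ walks of $\Lambda_k$. By the second moment inequality, index $k$ gives it coverage at least

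$$\frac{u_k}{1+2^{-k}u_k}\ge\frac12\min\{u_k,2^k\}.$$

If $\sum_{k\ge j}u_k\ge2^j/8$, its total coverage is therefore at least $2^j/16$.

Now draw the sets $\mathcal I_j$ according to Proposition 1 and average the packings. Every $R\in\mathcal F_j$ receives coverage at least $2^j/32\ge d(R)/64$. A neighborhood of class $j$ outside $\mathcal F_j$ meets $T_j$ and receives at least $2^j$. Multiplying the weights by 64 proves the proposition. □

## 5. Rounding Algorithm

Section 5.1 breaks the packing of Proposition 5 into local pieces and orders them. Section 5.2 samples these pieces and completes the proof of Theorem 1.

### 5.1 Ordering the Pieces

Apply Proposition 4 with the true costs $c$. For each member $T$ of the packing and each cell $Q$ that it meets, define a *piece* $o$. It consists of the part of $T$ within $Q$, together with a shortest path in $N[Q]$ from $\rho_Q$ to the end of each edge of $T$ in $\delta(Q)$. A piece is connected and contains $\rho_Q$. Write $\bar o$ for its union with $\tau_Q$, and let its weight $y(o)$ be the weight of $T$ divided by $n$.

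Every neighborhood meets pieces of total weight at least one. Since cells are light, the pieces in any one cell have total weight at most

$$\eta=3C_1/K.$$

We take $K$ large enough that $\eta\le1/6$. By (2), there is a constant $C_2$ such that

$$\sum_oy(o)\,c(\bar o)\le\frac{C_1}{n}\Big(c(N)+2\sum_Q|\delta(Q)|D_Q\Big)\le C_2\;c\cdot x. \tag{8}$$

For a set $X$ of pieces, let $X(R)$ denote those that meet $R$. Call two pieces, not necessarily distinct, *close in $X$* if both belong to some $X(R)$ with $y(X(R))\le1$. The next proof uses the sampling argument of Clarkson and Shor (1989).

**Proposition 10.** Every nonempty set $X$ of pieces has a member $o$ such that the pieces close to $o$ in $X$ have total weight at most 25.

*Proof.* Let each cell independently select at most one of its pieces in $X$, selecting $o$ with probability $y(o)$. The selected pieces are disjoint. Their graph in Proposition 2 thus has at most $3y(X)$ edges in expectation.

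Suppose that $o$ and $o'$ lie in different cells and are close through $R$. They form an edge if both are selected and no other cell selects a piece meeting $R$. Since $1-u\ge4^{-u}$ on $[0,1/2]$, this has probability at least $y(o)y(o')/4$. The sum of $y(o)y(o')$ over ordered pairs of this kind is therefore at most $24y(X)$. Some $o$ is close to weight at most 24 in other cells, and its own cell adds at most $\eta$. □

Repeatedly remove such a piece to obtain an order $o_1,o_2,\dots$, and put $X_i=\{o_i,o_{i+1},\dots\}$. Say that $o_i$ *guards* $R$ if it meets $R$ and

$$1/2\le y(X_i(R))\le1.$$

As $i$ grows, $y(X_i(R))$ falls from at least one to zero in steps of at most $\eta$. The guards of each neighborhood thus have total weight at least $1/2-\eta\ge1/3$.

### 5.2 Sampling and Iteration

**Proposition 11.** For a suitable absolute constant $K$, there is a rooted subgraph of cost $O(c\cdot x)$ such that the neighborhoods it misses have a cover of cost at most $(c\cdot x)/2$.

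*Proof.* Independently give each piece $o$ a Poisson number of marks with mean $\nu y(o)$, where $\nu$ is a constant. Buy $\bar o$ for every marked piece. By (8), the expected cost is at most $\nu C_2\,c\cdot x$.

Call a piece *active* if it guards a neighborhood that no marked piece meets. Define

$$x'=3\sum_{o\text{ active}}y(o)\,\chi^{\bar o},$$

where $\chi^{\bar o}$ is the incidence vector of the edges of $\bar o$. All guards of a missed neighborhood are active, so $x'$ is a cover for the missed neighborhoods.

We bound the probability that $o_i$ is active by the double sampling argument of Haussler and Welzl (1987). Assume that $o_i$ guards some neighborhood, and let $W$ be the set of pieces close to it in $X_i$. Then $1/2\le y(W)\le25$. Each neighborhood guarded by $o_i$ meets at least a $1/50$ fraction of $W$ by weight. Given their number, the marks on $W$ are independent draws with probabilities proportional to $y$.

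Fix an integer $t\ge400$, and let $\mathcal E$ be the event that $t$ such draws miss some neighborhood guarded by $o_i$. Make $t$ further draws. Given $\mathcal E$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $t/100$ of the further draws meet a fixed missed neighborhood.

Two of the $2t$ draws lie in the same cell with probability at most $4t^2\eta$. Otherwise the drawn pieces are disjoint. By Proposition 2 and (T4), the neighborhoods then determine at most $(2t)^4$ subsets of them. Under a random reordering of the draws, a subset of size at least $t/100$ lies entirely in the second half with probability at most $2^{-t/100}$. Hence

$$\Pr[o_i\text{ is active}]\le\Pr[\mathrm{Poisson}(\nu/2)<t]+2(2t)^4\,2^{-t/100}+8t^2\eta.$$

Choose $t$, then $\nu$, and then $K\ge12C_0$ so that the right side is at most $1/(24C_2)$. This is possible because $C_0$, $C_1$, and $C_2$ do not depend on $K$. By (8), the expected cost of $x'$ is at most $(c\cdot x)/8$. Markov's inequality now shows that, with probability at least $1/2$, we have $c\cdot x'\le(c\cdot x)/2$ and the purchased subgraph costs at most $4\nu C_2\,c\cdot x$. □

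*Proof of Theorem 1.* The edge multiplicities of any tour satisfy (1b), so $z_{LP}\le l^*$.

Let $x$ be half of an optimal solution to (1). Buy the subgraphs of Propositions 3 and 11, which together cost $O(c\cdot x)$ now that $K$ is fixed. Contract them into the depot and repeat with the new cover and the remaining neighborhoods. The costs of the rounds are bounded by a geometric series.

After $\lceil\log_2|\mathcal R|\rceil$ rounds, the cover costs at most $(c\cdot x)/|\mathcal R|$. It supports a unit flow to each remaining neighborhood, so each can be reached by a path of at most that cost. Add these paths. We obtain a rooted subgraph of cost $O(z_{LP})$ that meets every neighborhood, and traversing each of its edges twice gives a tour.

It remains to check the running time. The multigraphs $N$ and $H$ have polynomial size, and the pairwise independent choices in Section 4.4 have a sample space of polynomial size. The random partitions and the sampling in Proposition 11 meet their cost bounds with constant probability. We can check these bounds and repeat on failure.

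LP duality is used in Propositions 1 and 5. In each case, the proof gives an efficient procedure that finds a suitable solution for any prescribed dual weights. Using it as a separation routine in the ellipsoid method produces the required convex combination with polynomial support, at worst with slightly different constants (cf. Carr and Vempala, 2002). All other steps are shortest path, flow, or greedy computations. □

## 6. Conclusions and Future Research

We showed that the cut relaxation of the CETSP is within a constant factor of the optimum on planar networks with non-piercing neighborhoods. One efficiently solvable LP thus gives both a guaranteed lower bound and an approximation algorithm for discs, pseudo-discs, and disjoint regions, whatever the edge costs. Remark 2 shows that the non-piercing assumption cannot be replaced by connectedness.

Our constant is far too large to describe the practical strength of the bound. Its true value is open even for equal discs in the Euclidean plane, and a computational comparison with the bounds of Behdani and Smith (2014) would be informative. Real street networks also have overpasses, one-way streets, and turn costs. Our proof covers none of these, and it would be useful to know which of them allow a constant gap.
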